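\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ox}{{\mathring{x}}}
\newcommand{\ow}{{\mathring{w}}}
\newcommand{\param}[1]{(\!( #1 )\!)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Parametric Reachable Sets Via a Single Inward Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, elementary proof of the parametric reachability theorem of Harapanahalli and Coogan. The theorem states that a moving intersection of constraints, called a \emph{parametope}, contains the reachable set of a nonlinear system when a differential inequality holds on each of its facets. If a trajectory were to leave, we would shift it along one fixed vector until it lands on the boundary. The facet inequality then shows that the size $s$ of the shift satisfies $\dot s\leq Cs$, so the shift stays zero. The argument uses only calculus and basic facts about absolutely continuous functions. It also proves more: two hypotheses of the original theorem are removed, and a third is strictly weakened.
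\end{abstract}

\section{INTRODUCTION}

A control system can be certified safe by enclosing all of its trajectories in a moving set which avoids the unsafe states. Differential inequalities are an attractive way to build such an enclosure, since they examine the vector field only on its boundary.

For linear systems, halfspaces transported by the adjoint equation give supporting hyperplanes of the reachable set~\cite{Varaiya}. For nonlinear systems, Scott and Barton~\cite{ScottBarton} treat intervals, and Harwood and Barton~\cite{HarwoodBarton} treat polytopes with fixed normals. Harapanahalli and Coogan~\cite[Thm.~1]{HC} allow nonlinear constraints whose parameters and offsets both move. Their theorem has since been used to optimize norm-based enclosures~\cite{Normotopes} and, through that work, to verify hybrid limit cycles~\cite{Legged}. Its proof follows~\cite{HarwoodBarton}. It isolates one violated constraint using four nested times and an auxiliary function from~\cite{ScottBarton}, and then transfers the boundary inequality from a facet to the trajectory through several Lipschitz estimates.

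The theorem also belongs to the family of invariance results descending from Nagumo~\cite{Nagumo}. Short proofs are known for fixed sets and autonomous dynamics~\cite{Redheffer,BlanchiniMiani,Cohen}, and constraints which are $C^1$ in time can be handled by adjoining time to the state~\cite{Alaoui}. These results do not cover~\cite[Thm.~1]{HC}, where the offsets are only absolutely continuous, the inputs are only measurable, and the boundary inequality may fail on a null set of times. Measurable viability theory~\cite{FPR} allows data of this kind, but its hypotheses concern the regularity and tangent directions of a set-valued tube, which would first have to be derived from the constraints.

\paragraph*{Contributions}
We prove~\cite[Thm.~1]{HC} directly, without invoking any invariance theorem, comparison lemma, or stability result for constraint systems. Lemma~\ref{lem:inward} extracts an inward vector from the regularity assumption of~\cite{HC}. Theorem~\ref{thm:main} shifts the trajectory along that vector and applies the chain rule once. These two proofs are the entire argument. They use neither the Lipschitz continuity of the constraint derivatives nor the bound on the parameter velocity assumed in~\cite{HC}. Corollary~\ref{cor:emb} gives the resulting embedding system, and Section~\ref{sec:examples} examines the regularity hypothesis that remains.

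\subsection{Notations}

Inequalities between vectors hold entrywise, and $\mathbf{1}$ is the vector of ones. Each space carries a fixed norm $\|\cdot\|$, with open balls $B_\delta(x)$ and induced operator norm $\|\cdot\|_{\text{op}}$. We write $a[v]$ for a linear map $a$ applied to $v$.

\section{EXPOSITION: TWO BOUNDARY ARGUMENTS} \label{sec:exposition}

Our proof takes one idea from each of two classical arguments. We sketch them for $\dot x=f(x)$ and a fixed set. This section is motivation only, and nothing later depends on it.

\subsection{Pushing the Dynamics Inward} \label{exp:push}

Suppose that $f$ does not point out of the set, and that $v$ points strictly into it. A solution of $\dot x=f(x)+\varepsilon v$ is turned back whenever it touches the boundary, and invariance follows as $\varepsilon\searrow0$; see~\cite[Sec.~4.2]{BlanchiniMiani} and~\cite[Thm.~1]{Cohen}. One inward direction handles all constraints meeting at a corner. However, the argument needs the boundary inequality at the instant of contact. In our setting that instant may belong to the exceptional null set.

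\subsection{Comparing With a Boundary Point} \label{exp:compare}

Alternatively, let $z$ be a point of the set nearest to $x$ in the Euclidean norm, and let $d=\|x-z\|_2$. The boundary condition gives $(x-z)^Tf(z)\leq0$, whence
\begin{align*}
    d\,\dot d\leq (x-z)^T(f(x)-f(z))\leq L_fd^2 ,
\end{align*}
and $d$ cannot leave zero. This is the argument for Bony's theorem presented in~\cite{Redheffer}. It tolerates null sets of times. For a moving intersection of constraints, though, one must show that $d$ is absolutely continuous, and must express $x-z$ through the constraint gradients.

Both tasks become easy if the distance is measured along the inward direction $v$ of Section~\ref{exp:push}. The distance is then the root of a monotone scalar equation, and it suffices to differentiate any one constraint active at $z$.

\section{GENERAL THEORY: REACHABILITY BY AN INWARD SHIFT}

\subsection{Parametopes and Inward Vectors}

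Throughout, $g:\R^p\times\R^n\to\R^K$ is a $C^1$ map. The first two definitions are those of~\cite{HC}, where the second is adapted from~\cite{Still}.

\begin{definition}[Parametope]
Given a center $\ox\in\R^n$, parameters $\alpha\in\R^p$, and an offset $y\in\R^K$, set
\begin{align*}
    \param{\ox,\alpha,y}_g:=\{x\in\R^n: g(\alpha,x-\ox)\leq y\}.
\end{align*}
An index $k$ is \emph{active} at a point $x$ of this set if $g_k(\alpha,x-\ox)=y_k$. The points at which $k$ is active form the \emph{$k$-th facet} $\param{\ox,\alpha,y}_g^k$.
\end{definition}

\begin{definition}[Locally Lipschitz facet] \label{def:lip}
The facet $\param{\ox,\alpha,y}_g^k$ is \emph{locally Lipschitz in $y$} if each of its points $x$ admits $\delta,\varepsilon,L_k>0$ with the following property. Whenever $y_1,y_2\in B_\varepsilon(y)$ and $x_1\in B_\delta(x)\cap\param{\ox,\alpha,y_1}_g^k$, some $x_2\in B_{2\delta}(x)\cap\param{\ox,\alpha,y_2}_g^k$ satisfies
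\begin{align*}
    \|x_1-x_2\|\leq L_k\|y_1-y_2\|.
\end{align*}
\end{definition}

We need only one consequence of this property.

\begin{definition}[Inward vector] \label{def:inward}
A vector $v\in\R^n$ is \emph{inward} at $x\in\param{\ox,\alpha,y}_g$ if $\frac{\partial g_j}{\partial x}(\alpha,x-\ox)[v]<0$ for every $j$ active at $x$.
\end{definition}

\begin{lemma} \label{lem:inward}
Every point $x$ of a locally Lipschitz facet $\param{\ox,\alpha,y}_g^k$ has an inward vector.
\end{lemma}

\begin{proof}
For small $\eta>0$, apply Definition~\ref{def:lip} to the point $x$ and the offsets $y$ and $y-\eta\mathbf{1}$. This gives a point $x+\eta v_\eta\in\param{\ox,\alpha,y-\eta\mathbf{1}}_g$ with $\|v_\eta\|\leq L_k\|\mathbf{1}\|$. For each $j$ active at $x$,
\begin{align*}
    \frac{g_j(\alpha,x+\eta v_\eta-\ox)-g_j(\alpha,x-\ox)}{\eta}\leq-1 .
\end{align*}
Choose a sequence $\eta\searrow0$ along which $v_\eta$ converges to some $v$. The left side tends to $\frac{\partial g_j}{\partial x}(\alpha,x-\ox)[v]$.
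\end{proof}

\begin{remark}[Constraint qualifications]
The existence of an inward vector is the Mangasarian--Fromovitz condition~\cite{MF}. Lemma~\ref{lem:inward} is the easy direction of its classical relationship with Lipschitz stability, due to Robinson~\cite{Robinson}. The harder direction is not used here.
\end{remark}

\subsection{Reachable Parametopes}

As in~\cite{HC}, we study the system
\begin{align} \label{eq:sys}
    \dot x(t)=f(x(t),w(t)),
\end{align}
where $f:\R^n\times\R^m\to\R^n$ has the following property: for all compact $\calX\subseteq\R^n$ and $\calW\subseteq\R^m$, the maps $f(\cdot,w)$, $w\in\calW$, have a common Lipschitz constant $L_f$ on $\calX$. A \emph{trajectory} under a measurable input $w$ is an absolutely continuous curve satisfying~\eqref{eq:sys} almost everywhere. We state results for trajectories defined on $[t_0,t_f]$. For a trajectory with a shorter lifetime, they apply with any smaller $t_f$ at which it exists.

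\begin{theorem}[Parametric reachable sets] \label{thm:main}
Let $g$ be $C^1$, let $\calW\subseteq\R^m$ be compact, and let $\ox$ be a trajectory of~\eqref{eq:sys} under a measurable input $\ow:[t_0,t_f]\to\calW$. Let $\alpha$ and $y$ be absolutely continuous on $[t_0,t_f]$, and write $\calP(t):=\param{\ox(t),\alpha(t),y(t)}_g$, with facets $\calP^k(t)$. Assume:
\begin{enumerate}[i)]
    \item \label{hyp:reg} for every $t$ and $k$, each point of $\calP^k(t)$ has an inward vector (by Lemma~\ref{lem:inward}, this holds if each $\calP^k(t)$ is locally Lipschitz in $y$);
    \item \label{hyp:xi} for a.e.\ $t$, we have $\xi_k(t,x,w)\leq\dot y_k(t)$ for all $k$, all $x\in\calP^k(t)$, and all $w\in\calW$, where
    \begin{align*}
        &\xi_k(t,x,w):=\frac{\partial g_k}{\partial\alpha}(\alpha(t),x-\ox(t))[\dot\alpha(t)]\\
        &\ +\frac{\partial g_k}{\partial x}(\alpha(t),x-\ox(t))[f(x,w)-f(\ox(t),\ow(t))].
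    \end{align*}
\end{enumerate}
If $x$ is a trajectory under a measurable input $w:[t_0,t_f]\to\calW$ and $x(t_0)\in\calP(t_0)$, then $x(t)\in\calP(t)$ for all $t\in[t_0,t_f]$.
\end{theorem}

The statement of~\cite[Thm.~1]{HC} is the special case in which the facets are locally Lipschitz in $y$, the partial derivatives of $g$ are locally Lipschitz, and $\dot\alpha$ is essentially bounded.

\begin{proof}
Suppose $x(t_2)\notin\calP(t_2)$ for some $t_2$. By continuity, there is a last time $t_1<t_2$ with $x(t_1)\in\calP(t_1)$, and the set $I$ of indices active at $x(t_1)$ is nonempty. Take an inward vector $v$ at $x(t_1)$, and set
\begin{align*}
    h_j(t,\sigma)&:=g_j(\alpha(t),x(t)+\sigma v-\ox(t))-y_j(t),\\
    h(t,\sigma)&:=\max_{j\in I}h_j(t,\sigma).
\end{align*}
Scale $v$ so that $\frac{\partial h_j}{\partial\sigma}(t_1,0)<-1$ for $j\in I$. Choosing $r>0$ small and then moving $t_2$ close to $t_1$, continuity and $h(t_1,0)=0$ give $h(t,0)\leq r$ and
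\begin{align} \label{eq:box}
    \frac{\partial h_j}{\partial\sigma}\leq-1\quad(j\in I),\qquad h_j<0\quad(j\notin I)
\end{align}
for all $(t,\sigma)\in[t_1,t_2]\times[0,r]$. For $t\in(t_1,t_2]$, the point $x(t)$ violates some constraint, so $h(t,0)>0$.

\emph{The shift.} By~\eqref{eq:box}, $h(t,\cdot)$ decreases at rate at least $1$. Since $0\leq h(t,0)\leq r$, it has a unique zero $s(t)\in[0,r]$, and $s(t_1)=0<s(t_2)$. The same rate gives, for $t,t'\in[t_1,t_2]$,
\begin{align*}
    |s(t)-s(t')|&\leq|h(t,s(t'))|=|h(t,s(t'))-h(t',s(t'))|\\
    &\leq M\|q(t)-q(t')\|,
\end{align*}
where $q:=(\alpha,x-\ox,y)$, and the constant $M$ exists because $g$ is Lipschitz on bounded sets. Since $q$ is absolutely continuous, so is $s$.

\emph{Its derivative.} At almost every $t\in(t_1,t_2)$, the curves $s,\alpha,y,x,\ox$ are differentiable, $x$ and $\ox$ satisfy their differential equations, and hypothesis~\eqref{hyp:xi} holds. Fix such a $t$, and pick $k\in I$ with $h_k(t,s(t))=0$. All $h_j(t,s(t))$ are nonpositive, so
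\begin{align*}
    z:=x(t)+s(t)v\in\calP^k(t).
\end{align*}
The function $\tau\mapsto h_k(\tau,s(\tau))$ is nonpositive and vanishes at $t$, so its derivative at $t$ is zero. With $a:=\frac{\partial g_k}{\partial x}(\alpha(t),z-\ox(t))$, the chain rule and hypothesis~\eqref{hyp:xi} give, at time $t$,
\begin{align*}
    0&=\xi_k(t,z,w)-\dot y_k+a[f(x,w)-f(z,w)]+a[v]\,\dot s\\
    &\leq Cs+a[v]\,\dot s .
\end{align*}
Here $C$ is an upper bound for $\|a\|_{\text{op}}L_f\|v\|$, independent of $t$ and $k$ since $\alpha,\ox,x,z$ stay in compact sets. As $a[v]\leq-1$ by~\eqref{eq:box} and $s\geq0$, we obtain $\dot s\leq Cs$. Thus $e^{-Ct}s(t)$ is nonincreasing on $[t_1,t_2]$, contradicting $s(t_1)=0<s(t_2)$.
\end{proof}

The proof in~\cite{HC} differentiates a constraint along the trajectory, which lies outside the parametope. We differentiate along the shifted curve, which lies where hypothesis~\eqref{hyp:xi} applies. This removes three parts of the earlier argument.

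First, $\xi_k$ is never compared at two different points. That comparison is what required Lipschitz derivatives of $g$ and a bound on $\dot\alpha$.

Second, the index $k$ may change arbitrarily with $t$. There is no need to isolate an interval on which one fixed constraint is violated, so the auxiliary function of~\cite{ScottBarton}, the relaxed offsets, and two of the four times disappear.

Third, regularity is invoked at one point and one time. In~\cite{HC}, the constants of Definition~\ref{def:lip} are chosen at the exit time and reused at later times, when $\alpha$ has changed. Since the definition perturbs only $y$, that step calls for an additional uniformity argument. Here the only uniformity needed is~\eqref{eq:box}, which follows from continuity.

\begin{remark}[Connections to the literature]
The ingredients of the proof are classical, and our contribution is to combine them in this setting.
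\begin{enumerate}[i)]
    \item (Invariance) The inward direction and the Gr\"onwall comparison with a boundary point come from the two arguments in Section~\ref{sec:exposition}.
    \item (Directional distance) The shift $s(t)$ is the directional minimal time function of $\calP(t)$, evaluated at $x(t)$. Nam and Z\u{a}linescu~\cite{NamZalinescu} study its Lipschitz continuity for a fixed set. The underlying description of a set as a Lipschitz epigraph in an inward direction goes back to Rockafellar~\cite{Rockafellar}.
\end{enumerate}
\end{remark}

\subsection{Controlled Embeddings}

The embedding result~\cite[Cor.~1]{HC} follows, now with no continuity assumption on the parameter or offset dynamics.

\begin{corollary}[Controlled embeddings] \label{cor:emb}
Let $f,g,\calW,\ow$ be as in Theorem~\ref{thm:main}, and let $X=(\ox,\alpha,y)$ be an absolutely continuous solution on $[t_0,t_f]$ of
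\begin{align*}
    \dot\ox=f(\ox,\ow),\quad\dot\alpha=U(t,X),\quad\dot y=E(t,X).
\end{align*}
Suppose that, for all $t,X,k$ and all $(x,w)\in\param{X}_g^k\times\calW$,
\begin{align*}
    E_k(t,X)\geq{}&\frac{\partial g_k}{\partial\alpha}(\alpha,x-\ox)[U(t,X)]\\
    &+\frac{\partial g_k}{\partial x}(\alpha,x-\ox)[f(x,w)-f(\ox,\ow(t))].
\end{align*}
If the sets $\param{X(t)}_g$ satisfy hypothesis~\eqref{hyp:reg}, then every trajectory of~\eqref{eq:sys} with inputs in $\calW$ which starts in $\param{X(t_0)}_g$ lies in $\param{X(t)}_g$ for all $t\in[t_0,t_f]$.
\end{corollary}

\begin{proof}
Along $X(t)$, the inequality for $E$ is hypothesis~\eqref{hyp:xi}.
\end{proof}

In particular, the parameters may be driven by any integrable open-loop input, bounded or not.

\section{INWARD VECTORS IN EXAMPLES} \label{sec:examples}

We finish by showing that hypothesis~\eqref{hyp:reg} is easy to check for convex sets, is strictly weaker than Definition~\ref{def:lip}, and cannot simply be deleted.

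\subsection{Convex Parametopes}

Suppose each $g_j(\alpha,\cdot)$ is convex, and some point $\hat x$ satisfies every constraint strictly. Then $\hat x-x$ is inward at each facet point $x$, since for active $j$,
\begin{align*}
    \frac{\partial g_j}{\partial x}(\alpha,x-\ox)[\hat x-x]\leq g_j(\alpha,\hat x-\ox)-y_j<0 .
\end{align*}
For polytopes, $g(\alpha,x)=\alpha x$, and ellipsoids, $g(\alpha,x)=x^T\alpha^T\alpha x$, we may take $\hat x=\ox$ whenever all offsets are positive.

\begin{example}[A redundant halfspace]
In $\R^2$, take $\ox=0$ and the five constraints
\begin{align*}
    \pm x_1\leq1,\qquad\pm x_2\leq1,\qquad x_1+x_2\leq2 .
\end{align*}
The offsets are positive, so hypothesis~\eqref{hyp:reg} holds. The fifth facet is the single point $(1,1)$, and it becomes empty under any increase of the fifth offset alone. Hence it is not locally Lipschitz. Theorem~\ref{thm:main} allows a moving polytope to pass through this configuration, while~\cite[Thm.~1]{HC} does not.
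\end{example}

\subsection{Degenerate Constraints}

\begin{example}[No inward vector]
Let $\dot x=w$ on $\R$, with $\calW=[0,1]$, $\ow\equiv0$, and $\ox\equiv0$. Take $g(\alpha,x)=x^2$, a constant $\alpha$, and $y\equiv0$. Then $\calP(t)=\{0\}$ and $\xi_1(t,0,w)=0=\dot y$, so hypothesis~\eqref{hyp:xi} holds. However, the trajectory $x(t)=t-t_0$ leaves at once.
\end{example}

Nonempty polytopes with empty interior also lack inward vectors. By Lemma~\ref{lem:inward}, they are outside the scope of~\cite[Thm.~1]{HC} as well, and we make no claim about them.

\section{CONCLUSION}

We proved the parametric reachability theorem of Harapanahalli and Coogan by following one scalar quantity, the shift along a fixed inward vector that returns a trajectory to the parametope. The proof applies to $C^1$ constraints with absolutely continuous parameters and offsets. For polytopes and ellipsoids with positive offsets, the regularity hypothesis is automatic, so only the facet inequality needs to be verified.

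\end{document}
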